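# Sparse Approximation, Ties, and a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many best $k$-term approximations a vector can have over a dictionary of $N$ atoms in $\mathbb R^m$. Every dictionary admits a vector with at least $m$ of them, and almost every dictionary admits no vector with more. At the other extreme there is a sharp threshold in the dimension. Among dictionaries of spark at least $\sigma$, a constant fraction of all $\binom Nk$ supports can give distinct optimal approximations if and only if $m>k\max(\sigma-2,2)$. We determine the fraction exactly when $k=2$, and for every $k$ when $\sigma$ is large and $m/\sigma$ is not near an integer. The proofs turn optimality into tangency to a Lorentzian cone.

## 1 Introduction

Let $A\in\mathbb R^{m\times N}$ be a redundant dictionary and let $b\in\mathbb R^m$. The $k$-sparse approximation problem, known in statistics as best subset selection, is

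$$\min\|Ax-b\|_2\quad\text{subject to}\quad \|x\|_0\le k. \tag{1}$$

Most work on its solution set concerns uniqueness. Donoho and Elad [7] showed that an exact representation is unique when $2k$ is less than the spark of $A$. Nikolova [14] showed that the penalized version of (1) has a unique minimizer for generic $A$ and generic $b$.

Abo Khamis, Gilbert, Ngo and Rudra [1] proposed to list all solutions, by analogy with list decoding. They called this problem List-Sparse and wrote $s(A,b,k)$ for the length of the list. We recall three of their results.

**Theorem 1.1** ([1, Section 4]). *Let $k<m$. The list is finite for every $b$ if and only if $\operatorname{spark}(A)>k$, and it then has at most $\binom Nk$ entries. It has one entry for almost every $b$ if and only if $\operatorname{spark}(A)\ge k+2$. For some $b$ it has at least $k+1$ entries.*

**Our Contributions.** The bound $\binom Nk$ would be attained if all supports fitted $b$ equally well. Each tie imposes an equation, and a dictionary has only $mN$ parameters, so one might expect far shorter lists. We ask: *in which dimensions can a constant fraction of all supports be optimal at once?* To our knowledge this question has not been considered. We answer it for every $k\ge2$, every dimension and every lower bound on the spark. We also find the smallest possible worst-case list size.

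**Our Results.** Fix $k\ge 2$ and $m>k$, and let $N$ grow.

- Over arbitrary dictionaries, a vector can have $\Omega(N^k)$ distinct best approximants if and only if $m\ge 2k+1$.
- Over dictionaries with $\operatorname{spark}(A)\ge k+2$, the list size can be $\Omega(N^k)$ if and only if $m\ge k^2+1$. In lower dimensions it is $O(N^{k-1/m})$.
- For spark at least $\sigma$, the threshold is $m>kd$, where $d=\max(\sigma-2,2)$. Above it, the largest list has size $\binom rk(N/r)^k+o(N^k)$ with $r=\lfloor (m-1)/d\rfloor$, provided that $k=2$, or that $d\ge k$ and $m$ is not just below a multiple of $d$.
- For every $N\ge m$, the minimum over dictionaries of the worst-case list size is exactly $m$. Almost every dictionary attains it.

**Our Techniques.** The vector $b$ and its optimal error define a form of signature $(m-1,1)$. Optimal supports span subspaces tangent to its light cone. A dense family of optimal supports contains a complete $k$-partite subfamily. We split the Gram form of such a subfamily into a block diagonal part with $k$ negative directions and a positive semidefinite part of rank at most $k-1$. Their sum has only one negative direction, and this forces the dimension to be large.

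For large spark, the matching examples adapt the Lenz configuration from the theory of repeated distances [9]. For small spark that configuration fails, because $k$ atoms from one class already span $b$. We repair it by coupling the classes through a skew-symmetric Cauchy matrix.

**Organization of the paper.** Section 2 sets up the definitions and the Lorentzian form. Section 3 treats the shortest lists and Section 4 the longest. Section 5 gives the extremal examples, and Section 6 states what remains open. The proofs are in the appendices.

## 2 Preliminaries

Throughout, $1\le k<m\le N$. We write $P_V$ for the Euclidean projection onto a subspace $V$.

**Definition 2.1** (Dictionary, spark). A *dictionary* is an $m\times N$ real matrix whose columns, the *atoms*, have unit norm and span $\mathbb R^m$. Its *spark* is the least size of a linearly dependent set of atoms.

Rescaling atoms changes none of our counts, so in the proofs we allow atoms of any nonzero length.

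**Definition 2.2** (List sizes). Let $s(A,b,k)$ be the number of optimal solutions $x$ of (1). For such an $x$, call $Ax$ a *best approximant*, and let $p(A,b,k)$ be the number of distinct best approximants. The vector $b$ is *exact* if the optimal error is zero, and *inexact* otherwise.

Clearly $p\le s$, and $p$ is always finite.

**Definition 2.3** (Lorentzian form). For a unit vector $b$ and $0<\rho<1$, put

$$[u,v]=\langle u,v\rangle-\rho^{-2}\langle u,b\rangle\langle v,b\rangle. \tag{2}$$

This form has signature $(m-1,1)$. A vector $v$ is *negative* if $[v,v]<0$ and *null* if $[v,v]=0$. A subspace is *definite* or *semidefinite* if the form is positive definite or positive semidefinite on it.

We use three standard facts about such forms.

- No plane is negative definite.
- A subspace of dimension $n$ that contains a negative vector has signature $(n-1,1)$, and its orthogonal complement is definite.
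- The orthogonal complement of a nonzero null vector is semidefinite.

**Lemma 2.4** (Tangency). *A subspace $V$ is semidefinite if and only if $\|P_Vb\|\le\rho$, and definite if and only if $\|P_Vb\|<\rho$. If $y=P_Vb$ has norm $\rho$, then $[y,V]=0$, and the null vectors of $V$ are the multiples of $y$.*

**Lemma 2.5** (Optimal solutions). *Let $b$ be an inexact unit vector.*

1. *No best approximant lies in the span of fewer than $k$ atoms. Hence every optimal solution uses exactly $k$ linearly independent atoms and is determined by its support.*
2. *The best approximants have a common norm $\rho\in(0,1)$. For the form (2) with this $\rho$, distinct best approximants satisfy $[y,y']<0$.*
3. *Any three distinct best approximants are linearly independent.*

## 3 The Shortest Lists

**Theorem 3.1** (Every dictionary has an $m$-fold tie). *For every dictionary $A$ there is a vector $b$ with $p(A,b,k)\ge m$.*

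**Theorem 3.2** (Almost no dictionary has a larger tie). *For almost every $A\in\mathbb R^{m\times N}$, we have $s(A,b,k)\le m$ for all $b$ simultaneously.*

**Corollary 3.3.** *For all $1\le k<m\le N$, the minimum of $\max_b s(A,b,k)$ over $m\times N$ dictionaries equals $m$.*

Proposition 4.7 of [1] gives the value $k+1$ for the minimum over all $m\times N$ matrices. The matrices used there are padded with zero rows, so they do not span $\mathbb R^m$ when $m>k+1$. The same paper conjectures a trade-off between the ratio $m/N$ and the attainable list size. Corollary 3.3 shows that, in a given dimension, the number of atoms has no effect on the best attainable list size.

## 4 The Longest Lists

Fix $k\ge2$, $m>k$ and $2\le\sigma\le m+1$, and set

$$d=\max(\sigma-2,\,2).$$

Let $p^*(N)$ and $s^*(N)$ be the maxima of $p(A,b,k)$ and $s(A,b,k)$ over all $b$ and all $m\times N$ dictionaries of spark at least $\sigma$. The choice $\sigma=2$ allows every dictionary. Implied constants depend on $k$, $m$ and $\sigma$.

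We study $s^*$ only for $\sigma\ge k+2$. For smaller $\sigma$, one can place almost all atoms in a $k$-dimensional subspace containing $b$. This gives order $N^k$ solutions in every dimension, all with the same approximant.

### 4.1 The threshold

**Theorem 4.1** (Necessary and sufficient condition for lists of order $N^k$).

1. *If $m\le kd$, then $p^*(N)=O\big(N^{k-1/(d+1)^{k-1}}\big)$. If also $\sigma\ge k+2$, then $s^*(N)=O(N^{k-1/m})$.*
2. *If $m>kd$, then $p^*(N)\ge (N/k)^k-O(N^{k-1})$.*

**Corollary 4.2.** *A vector can have $\Omega(N^k)$ best approximants over an arbitrary dictionary if and only if $m>2k$. The list size $s$ can be $\Omega(N^k)$ over a dictionary of spark at least $k+2$ if and only if $m>k^2$. For dictionaries of full spark $m+1$, this is impossible in every dimension.*

The upper bound comes from a forbidden configuration. Let $b$ be inexact. The *signed support* of an optimal solution $x$ is the set of vectors $\operatorname{sign}(x_i)a_i$ with $x_i\ne0$, where $a_i$ is the $i$th atom.

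**Definition 4.3** (Separated family, box). A family of optimal solutions is *separated* if any two members whose supports share exactly $k-1$ atoms have different approximants. A *box* in such a family consists of $k$ disjoint sets $X_1,\dots,X_k$, each of $d+1$ signed atoms, such that every transversal is the signed support of a member.

**Lemma 4.4** (Dimension of a box). *Suppose that $\operatorname{spark}(A)\ge\sigma$ and that $X_1,\dots,X_k$ is a box. Then each $X_j$ is linearly independent. The span of the box contains a negative vector and has dimension at least $kd+1$.*

### 4.2 The leading constant

**Theorem 4.5** (Asymptotics of the longest list). *Suppose that $d\ge k$, which means that $k=2$ or $\sigma\ge k+2$. Let $r=\lfloor(m-1)/d\rfloor$ and assume $r\ge k$. Then*

$$p^*(N)\ge\binom rk\Big(\frac Nr\Big)^k-O(N^{k-1}).$$

*If $k=2$, or if*

$$m\le(r+1)d-(k-1)\binom{r+1}2, \tag{3}$$

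*then $p^*(N)=\binom rk(N/r)^k+o(N^k)$. The same formula then holds for $s^*(N)$ when $\sigma\ge k+2$.*

The number of dimensions excluded by (3) on each step does not depend on $\sigma$. Theorems 4.1 and 4.5 therefore give a staircase law.

**Corollary 4.6.** *Fix $k\ge 2$ and a non-integer $\tau>1$. For all large $\sigma$, and $m=\lfloor\tau\sigma\rfloor$,*

$$\lim_{N\to\infty}\frac{s^*(N)}{\binom Nk}=\prod_{i=0}^{k-1}\Big(1-\frac i{\lfloor\tau\rfloor}\Big).$$

### 4.3 Relationship to known results

- **Repeated distances.** Erdős [9] matched the Lenz construction for unit distances by a forbidden subgraph argument. Clemen, Dumitrescu and Liu [5] did the same for regular simplices using a theorem of Mubayi [13], and we follow their use of it. In those problems the classes of a complete multipartite configuration span orthogonal affine subspaces. Our boxes need not have such a structure when $k\ge3$, which is why Lemma 4.4 needs a different argument.
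- **Circles and spheres.** For $k=2$, the atoms correspond to pairwise intersecting hyperspheres in $S^{m-2}$, and the best approximants to points of tangency. For $m=4$ this is closely related to counting digons among pairwise intersecting circles, where linear bounds are known [2, 3]. For $m=5$, complete bipartite tangency patterns are classical; see [16].
- **Generic multiplicity.** For exact $b$, Theorem 3.2 also follows from the list decodability of generic linear codes [4]. For inexact $b$, it resembles Yomdin's bound on the number of nearest points on a generic hypersurface [15]. The induction for Theorem 3.1 is inspired by the expanding sphere argument of [1, Lemma 4.3].

## 5 Examples

In both examples the atoms are divided into classes. The class sizes may be any integers that are at least $d+1$.

**Lemma 5.1** (Lenz dictionaries). *Let $d\ge k\ge 2$ and $r\ge k$. In $\mathbb R^{rd+1}$ there are an inexact vector and a dictionary of spark at least $d+2$, with $r$ classes, whose optimal supports are exactly the sets of $k$ atoms from $k$ different classes. Their approximants are distinct.*

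**Lemma 5.2** (Twisted Lenz dictionaries). *Let $k\ge2$ and $d\ge2$. In $\mathbb R^{kd+1}$ there are an inexact vector and a dictionary of spark at least $d+2$, with $k$ classes, whose optimal supports are exactly the transversals. Their approximants are distinct.*

Lemma 5.2 shows that the dimension bound in Lemma 4.4 is attained for all $k$ and $d$.

## 6 Open Questions

We do not determine the exponent of $N$ below the threshold. Is $p^*(N)=O(N^{k-1})$ for arbitrary dictionaries when $m=2k$?

Above the threshold the order of growth is always $N^k$. For $k\ge3$, however, we do not know the leading constant when $d<k$ or when (3) fails. Can twisted configurations beat the constant in Theorem 4.5 in the latter case?

## A Missing Proofs from Section 2

### A.1 Proof of Lemma 2.4

Put $y=P_Vb$. For $v\in V$ we have $[v,v]=\|v\|^2-\rho^{-2}\langle v,y\rangle^2$. The claims about definiteness and null vectors follow from the Cauchy–Schwarz inequality and its equality case. If $\|y\|=\rho$, then $\langle y,b\rangle=\rho^2$, so $[v,y]=\langle v,y-b\rangle=0$ for all $v\in V$. ∎

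### A.2 Proof of Lemma 2.5

Suppose that a best approximant $y$ lies in the span of fewer than $k$ atoms. Then $y+ta$ is a competitor for every atom $a$ and every real $t$. Hence $b-y$ is orthogonal to all atoms. The atoms span $\mathbb R^m$, so $b=y$, a contradiction. This proves part 1, and it shows that $y\ne0$.

A best approximant is the projection of $b$ onto the span of its support. If the optimal error is $\epsilon$, then

$$\|y\|^2=\langle y,b\rangle=1-\epsilon^2=:\rho^2\in(0,1).$$

Therefore $[y,y']=\langle y,y'\rangle-\rho^2=-\frac12\|y-y'\|^2$, which gives part 2.

The best approximants lie on a sphere, so no three are collinear. They also lie in an affine hyperplane that misses the origin. This gives part 3. ∎

## B Missing Proofs from Section 3

### B.1 Proof of Theorem 3.1

We use induction on $k$, for all $m>k$ at once.

Let $k=1$. The polyhedron $\{b:|\langle a_i,b\rangle|\le1\text{ for all }i\}$ is bounded, because the unit atoms span $\mathbb R^m$. At a vertex $b$, equality holds for $m$ linearly independent atoms. The corresponding vectors $\langle a_i,b\rangle a_i$ are $m$ distinct best approximants.

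Let $k\ge2$ and fix an atom $a$. The nonzero projections of the atoms onto $a^\perp$ form a dictionary in dimension $m-1$. By induction, some $b'\in a^\perp$ has distinct best $(k-1)$-term approximants $y_1,\dots,y_{m-1}$ over this dictionary. Since $m-1\ge2$, their common error $\epsilon$ is positive.

Put $b_t=b'+ta$. Each $y_\ell+ta$ is a combination of at most $k$ original atoms and lies at distance $\epsilon$ from $b_t$. Now let $V$ be spanned by at most $k$ atoms.

- If $a\in V$, then $V$ is spanned by $a$ and at most $k-1$ other atoms. Hence $\operatorname{dist}(b_t,V)\ge\epsilon$ for all $t$.
- If $a\notin V$, then $g_V(t)=\operatorname{dist}(b_t,V)^2$ is a quadratic polynomial with positive leading coefficient.

For some $t$, the vector $y_1+ta$ lies in the span of $k-1$ original atoms. Either $b_t$ is exact or Lemma 2.5 applies, and in both cases this vector is not optimal. So $g_V(t)<\epsilon^2$ for some $V$ not containing $a$.

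The set of $t$ for which such a $V$ exists is thus a nonempty finite union of bounded open intervals. Let $t^*$ be its supremum. At $t^*$ the optimal error is $\epsilon$. Moreover, some $V$ satisfies $g_V(t^*)=\epsilon^2$ and $g_V'(t^*)>0$.

Then $y^*=P_Vb_{t^*}$ is a best approximant, and $2\langle a,b_{t^*}-y^*\rangle=g_V'(t^*)>0$. The best approximants $y_\ell+t^*a$ all have residuals orthogonal to $a$. Hence $y^*$ differs from each of them, and $p(A,b_{t^*},k)\ge m$. ∎

### B.2 Proof of Theorem 3.2

We restrict to the full-measure set of matrices in which every $m$ columns are independent. For these matrices, distinct optimal solutions have distinct supports.

Suppose that the theorem fails on a set of positive measure. By scaling $b$, we may assume that the optimal error $\epsilon$ is $0$ or $1$. There are finitely many supports, so we can fix $\epsilon$ and distinct sets $S_0,\dots,S_m$ of size at most $k$ with the following property. For a positive-measure set of matrices $A$, there is a $b$ whose least squares solution $x_\ell$ on $S_\ell$ has support exactly $S_\ell$ and error $\epsilon$, for every $\ell$.

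This condition on $(A,b)$ is semialgebraic. A semialgebraic set of positive measure has interior points. Semialgebraic relations admit semialgebraic selections, and these are $C^1$ outside a set of lower dimension [8, Chapters 6 and 7]. So we can choose $b=b(A)$ to be $C^1$ on a nonempty open set. The vectors $x_\ell$ are then $C^1$ as well.

Fix $A$ in this open set, and define nonzero vectors $w_\ell$ orthogonal to the atoms in $S_\ell$ as follows.

- If $\epsilon=1$, take $w_\ell=b-Ax_\ell$.
- If $\epsilon=0$, take any such vector. One exists because $k<m$.

Differentiate $\|b-Ax_\ell\|^2=1$, or $b-Ax_\ell=0$, in a direction $H\in\mathbb R^{m\times N}$. The derivative $\dot x_\ell$ is supported in $S_\ell$, so $\langle w_\ell,A\dot x_\ell\rangle=0$. In both cases we obtain

$$\langle w_\ell,Hx_\ell\rangle=\langle w_\ell,\dot b\rangle\qquad(0\le\ell\le m), \tag{4}$$

where $\dot b$ depends on $H$ but not on $\ell$.

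The $m+1$ vectors $w_\ell$ are linearly dependent. Take a minimal dependence $\sum_{\ell\in I}c_\ell w_\ell=0$, and note that $|I|\ge2$. By (4), $\sum_{\ell\in I}c_\ell\langle w_\ell,Hx_\ell\rangle=0$ for every $H$. That is,

$$\sum_{\ell\in I}c_\ell\,x_\ell(i)\,w_\ell=0\qquad\text{for every coordinate }i.$$

By minimality, every dependence on $I$ is a multiple of $(c_\ell)$. Thus $x_\ell(i)$ does not depend on $\ell\in I$. The vectors $x_\ell$ with $\ell\in I$ therefore coincide, although their supports are distinct. This is a contradiction. ∎

## C Missing Proofs from Section 4

When $b$ is inexact, we take $\|b\|=1$ and use the form (2) with the $\rho$ of Lemma 2.5. In this appendix, orthogonality and projections refer to that form. We write $|v|=[v,v]^{1/2}$ when $[v,v]\ge0$.

### C.1 Two neighbouring atoms

By Lemmas 2.4 and 2.5, any $k-1$ atoms of an optimal support span a definite subspace, since that subspace does not contain the approximant.

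**Lemma C.1.** *Let $T\cup\{v,v'\}$ be the signed support of an optimal solution, with $|T|=k-2$. Write $u=u_T+\bar u$, where $u_T$ is the projection of $u$ onto $\operatorname{span}T$. Then $|\bar v|,|\bar v'|>0$, and*

$$[v,v']=[v_T,v'_T]-|\bar v|\,|\bar v'|.$$

*Proof.* Positivity follows from the preceding remark. The approximant $y$ is orthogonal to the span of its support. Hence $y=x\bar v+x'\bar v'$ with $x,x'>0$, and $[y,\bar v]=[y,\bar v']=0$. These equations read

$$x|\bar v|^2=-x'[\bar v,\bar v'],\qquad x'|\bar v'|^2=-x[\bar v,\bar v'].$$

They give $[\bar v,\bar v']=-|\bar v|\,|\bar v'|$. ∎

### C.2 Proof of Lemma 4.4

Fix a transversal $z_1,\dots,z_k$ with $z_j\in X_j$, and let $V$ be its span. The form on $V$ is semidefinite of rank $k-1$. Let $\Pi_j$ be the projection onto the definite subspace $V_j=\operatorname{span}\{z_i:i\ne j\}$. Put $R_j=\mathrm{Id}-\Pi_j$ and $U_j=\operatorname{span}X_j$.

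**Step 1: each class.** For $v\in X_j$, let $y(v)$ be the approximant of the transversal obtained by replacing $z_j$ with $v$. It is orthogonal to $V_j$ and lies in $xv+V_j$ for some $x>0$. Hence $R_jv=y(v)/x$.

The family is separated, so the vectors $y(v)$ are distinct. By Lemma 2.5, $R_j(v+v')$ is negative for distinct $v,v'\in X_j$. In particular, the span of the box contains a negative vector.

The set $X_j$ is linearly independent. If $d>2$, this follows from $\operatorname{spark}(A)\ge d+2$. If $d=2$, it follows from the independence of the three vectors $y(v)$. So $\dim U_j=d+1$.

**Step 2: pairs of classes.** We claim that

$$[v,v']=[\Pi_iv,\Pi_jv']\qquad(v\in X_i,\ v'\in X_j,\ i\ne j). \tag{5}$$

Let $T=\{z_l:l\ne i,j\}$, and use the notation of Lemma C.1. That lemma, applied to the pairs $(v,z_j)$ and $(z_i,v')$, gives

$$\Pi_iv=v_T-|\bar v|\frac{\bar z_j}{|\bar z_j|},\qquad \Pi_jv'=v'_T-|\bar v'|\frac{\bar z_i}{|\bar z_i|}.$$

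Applied to $(z_i,z_j)$, it gives $[\bar z_i,\bar z_j]=-|\bar z_i|\,|\bar z_j|$. Therefore

$$[\Pi_iv,\Pi_jv']=[v_T,v'_T]-|\bar v|\,|\bar v'|.$$

The right side is $[v,v']$, by the lemma applied to $(v,v')$. This proves (5), and by linearity (5) holds on $U_i\times U_j$.

**Step 3: splitting the form.** On the external direct sum $\mathcal U=U_1\oplus\dots\oplus U_k$, define three quadratic forms:

$$Q(u)=\Big[\sum_ju_j,\sum_ju_j\Big],\qquad C(u)=\Big[\sum_j\Pi_ju_j,\sum_j\Pi_ju_j\Big],\qquad K(u)=\sum_j[R_ju_j,R_ju_j].$$

Equation (5) matches the off-diagonal terms of $Q$ and $C$. The decomposition $u_j=\Pi_ju_j+R_ju_j$ is orthogonal. Hence

$$Q=C+K.$$

The form $C$ is pulled back from $V$, so it is positive semidefinite of rank at most $k-1$. Its zero set $\mathcal N$ is thus a subspace of codimension at most $k-1$. By Step 1, $K$ is negative definite on some subspace $D$ of dimension $k$.

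**Step 4: $R_j$ is injective on $U_j$.** Suppose that $0\ne u\in U_j$ and $R_ju=0$. View $u$ as an element of $\mathcal U$. It lies in the radical of $K$, so $u\notin D$. Also $u\in V_j$, so $C(u)=[u,u]>0$ and $u\notin\mathcal N$.

The space $(D\oplus\mathbb Ru)\cap\mathcal N$ has dimension at least $2$. Each of its nonzero vectors has a nonzero component in $D$. So $Q=K$ is negative definite on this space. Its image under the map $(u_1,\dots,u_k)\mapsto\sum_j u_j$ then contains a negative definite plane in $\mathbb R^m$, which is impossible.

**Step 5: counting dimensions.** Each $R_jU_j$ now has dimension $d+1$ and contains a negative vector. Its signature is therefore $(d,1)$. So $K$ is positive definite on a subspace of $\mathcal U$ of dimension $kd$.

Since $Q\ge K$, the span of the box contains a definite subspace of dimension $kd$. It also contains a negative vector, so its dimension is at least $kd+1$. ∎

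### C.3 Proof of Theorem 4.1

We use two known bounds for $k$-uniform hypergraphs that contain no complete $k$-partite subhypergraph with parts of size $t$.

- (Erdős [10].) Such a hypergraph on $n$ vertices has $O(n^{k-1/t^{k-1}})$ edges.
- (Do [6, Theorem 1.7 and Remark 1.9(iii)].) Suppose that the hypergraph is $k$-partite and each part is a set of $n$ points in $\mathbb R^m$. Suppose that its edges are defined by a bounded number of polynomial conditions of bounded degree. Then it has $O(n^{k-k/((k-1)m+1)+\delta})$ edges, for every $\delta>0$.

**Exact vectors.** If $b$ is exact, then $p=1$. If also $\sigma\ge k+2$, the supports of two distinct solutions have a union of size at least $k+2$. Each set of at most $k$ atoms then supports at most one solution, and no two supports of size $k$ share $k-1$ atoms. Hence $s=O(N^{k-1})$.

**Inexact vectors.** Choosing one solution for each best approximant gives a separated family of size $p$. If $\sigma\ge k+2$, any $k+1$ atoms are independent, so the family of all $s$ optimal solutions is separated.

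Let $m\le kd$. The signed supports of a separated family form a hypergraph on the $2N$ signed atoms. By Lemma 4.4, it has no complete $k$-partite subhypergraph with parts of size $d+1$. Erdős's bound gives the estimate for $p^*$.

For $s^*$, take $k$ copies of the set of signed atoms. A tuple is an ordered signed support of an optimal solution exactly when three conditions hold:

- its vectors are linearly independent;
- the Euclidean projection of $b$ onto their span has norm $\rho$;
- that projection has positive coefficients.

By Cramer's rule, these are polynomial conditions whose number and degree are bounded in terms of $k$. Do's bound applies, and $k/((k-1)m+1)>1/m$. This proves part 1.

**The lower bound.** An example in dimension $m_0\le m$ extends to $\mathbb R^m$ by appending the $m-m_0$ new coordinate vectors as atoms. This changes neither the spark nor the optimal solutions. Apply this to Lemma 5.2, with $m_0=kd+1$ and classes of nearly equal size. Since $d+2\ge\sigma$, part 2 follows. ∎

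### C.4 Proof of Theorem 4.5

The lower bound follows from Lemma 5.1, with classes of nearly equal size and the same padding.

For the upper bound, we use the following form of Mubayi's theorem [13]. It includes the fact that blowing up a forbidden hypergraph does not change its Turán density [12]; see also [5, Section 3.1]. The case $k=2$ is the Erdős–Stone theorem [11].

> Let $r\ge k\ge2$, $t\ge1$ and $\delta>0$, and let $N$ be large. Every $k$-uniform hypergraph on $N$ vertices with at least $\binom rk(N/r)^k+\delta N^k$ edges contains disjoint sets $X_0,\dots,X_r$ of size $t$ and $T_{ij}$ of size $k-2$, for $i<j$, such that $T_{ij}\cup\{a,a'\}$ is an edge for all $a\in X_i$ and $a'\in X_j$.

By Section C.3, it suffices to show that the supports of a separated family contain no such configuration when $t$ is a large constant. Suppose that they do.

For each pair $i<j$, colour $(a,a')\in X_i\times X_j$ by the signs of the coefficients of $a$ and $a'$ in the corresponding solution. Apply the bipartite Ramsey theorem to one pair at a time. We may then assume that $|X_j|=d+1$ and that each pair of classes has a single colour. By Lemma C.1, with $T=T_{ij}$, there are signs $\varepsilon_{ij}$ such that

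$$[a,a']=[a_T,a'_T]+\varepsilon_{ij}|\bar a|\,|\bar a'|\qquad(a\in X_i,\ a'\in X_j). \tag{6}$$

Put $U_j=\operatorname{span}X_j$.

**Case $k\ge3$.** Here $\sigma=d+2$, so $\dim U_j=d+1$. By (6), the pairing between $U_i$ and $U_j$ has rank at most $(k-2)+1=k-1$. Let $B=\{u:\langle u,b\rangle=0\}$, which is a definite hyperplane. Define

$$U_j'=\{u\in U_j\cap B:\ [u,U_i]=0\text{ for all }i<j\}.$$

Then $\dim U_j'\ge d-j(k-1)$, and $U_0',\dots,U_r'$ are pairwise orthogonal subspaces of $B$. Hence

$$m-1\ge(r+1)d-(k-1)\binom{r+1}2,$$

which contradicts (3).

**Case $k=2$.** Any two classes form a box after a suitable choice of signs. By Lemma 4.4, every class is linearly independent. The same lemma shows that $U_0+U_1$ has dimension at least $2d+1$ and contains a negative vector.

Rescale the atoms in the classes so that $|a|=1$. Since $T$ is empty, (6) becomes $[a,a']=\varepsilon_{ij}$. The space $D_j$ spanned by the differences of atoms in $X_j$ has dimension $d$ and is orthogonal to every $U_i$ with $i\ne j$.

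Thus $D_2,\dots,D_r$ are pairwise orthogonal subspaces of the definite complement of $U_0+U_1$. It follows that

$$m\ge 2d+1+(r-1)d=(r+1)d+1,$$

which contradicts the definition of $r$. ∎

## D Missing Proofs from Section 5

### D.1 Proof of Lemma 5.1

We first choose an arbitrarily large finite set $Y$ on the unit sphere of $\mathbb R^d$ with two properties:

- any $d+1$ of its points are affinely independent;
- the affine hull of any $d$ of its points has distance more than $4/5$ from the origin.

For $d=2$, take points on a short arc. For $d\ge3$, take points of the sphere with last coordinate $0.9$, any $d$ of them affinely independent. Then perturb them slightly and generically along the sphere.

Write $\mathbb R^{rd+1}=\mathbb Rb\oplus E_1\oplus\dots\oplus E_r$, a Euclidean orthogonal sum with $\|b\|=1$ and $\dim E_j=d$. Class $j$ consists of the vectors $b+v$, where $v$ ranges over a subset of a copy of $Y$ in $E_j$. Each class spans $\mathbb Rb\oplus E_j$.

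Any $d$ points of $Y$ are linearly independent. So a dependence among at most $d+1$ atoms must use $d+1$ atoms from a single class. Affine independence rules this out, and the spark is at least $d+2$.

Suppose that a $k$-sparse $x$ uses $n_j$ atoms from class $j$, with coefficient sum $c_j$. The component of $Ax$ in $E_j$ has norm $|c_j|$ if $n_j=1$. It has norm at least $\frac45|c_j|$ if $n_j\ge2$, because $n_j\le k\le d$. Put $\omega_j=1$ in the first case and $\omega_j=25/16$ in the second. With sums over the classes used, the Cauchy–Schwarz inequality gives

$$\|Ax-b\|^2\ge\Big(1-\sum_jc_j\Big)^2+\sum_j\frac{c_j^2}{\omega_j}\ge\frac1{1+\sum_j\omega_j}\ge\frac1{1+k}.$$

The last inequality is strict unless $x$ uses $k$ different classes. For atoms $b+v_1,\dots,b+v_k$ from different classes, equality holds throughout when all coefficients equal $1/(k+1)$. The approximant $(kb+\sum_i v_i)/(k+1)$ determines the support. ∎

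### D.2 Proof of Lemma 5.2

**The form.** Let $\eta>0$ be small in terms of $k$. Let $W$ be the space of triples $\xi=(c,\alpha,\beta)$, with $c\in\mathbb R$, $\alpha\in\mathbb R^k$ and $\beta=(\beta_1,\dots,\beta_k)\in(\mathbb R^{d-1})^k$. Its dimension is $kd+1$. Define the linear functions

$$\gamma_i=c-\eta\alpha_i+\sum_{j\ne i}\frac{\alpha_j}{i-j}\qquad(1\le i\le k).$$

The matrix $\big(1/(i-j)\big)$, with zero diagonal, is skew-symmetric. We may therefore define a quadratic form by either of the expressions

$$[\xi,\xi]=\sum_j\big(\|\beta_j\|^2-\alpha_j\gamma_j\big)=\sum_j\|\beta_j\|^2+\eta\|\alpha\|^2-c\sum_j\alpha_j. \tag{7}$$

This form is positive definite on the hyperplane $c=0$ and also takes negative values. Its signature is therefore $(kd,1)$.

Identify $W$ with $\mathbb R^{kd+1}$ so that the form becomes $\operatorname{diag}(1,\dots,1,-1)$. This is the form (2), with $b$ the last coordinate vector and $\rho^2=1/2$. Below, orthogonality refers to this form.

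**The atoms.** Choose a large finite set $Y$ in the ball of radius $\eta$ about the origin of $\mathbb R^{d-1}$. Choose it generically, so that any $d-1$ of its points are linearly independent, and so are any $d+1$ of the vectors $(1,t,\|t\|^2)$ with $t\in Y$. Class $j$ consists of the vectors $a_{j,t}$, for $t$ in a subset of $Y$, defined by

$$[a_{j,t},\xi]=\alpha_j-2\langle\beta_j,t\rangle+\gamma_j\|t\|^2\qquad\text{for all }\xi\in W. \tag{8}$$

A vector orthogonal to all atoms has $\alpha_j=\gamma_j=0$ and $\beta_j=0$ for all $j$, and hence $c=0$. So the atoms span $W$.

Consider a dependence $\sum x_{j,t}a_{j,t}=0$ among at most $d+1$ atoms. Pairing it with the vectors $(0,0,\beta)$ gives $\sum_tx_{j,t}\,t=0$ for each $j$. Thus each class involved contributes at least $d$ atoms. Since $2d>d+1$, only one class $j$ is involved.

As $\xi$ varies, $(\alpha_j,\beta_j,\gamma_j)$ takes every value. So (8) gives a dependence among at most $d+1$ of the vectors $(1,t,\|t\|^2)$, which is impossible. The spark is therefore at least $d+2$.

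**Transversals are tangent.** Fix a transversal with parameters $t_1,\dots,t_k$. Set $c=1$ and impose

$$\alpha_j=\|t_j\|^2\gamma_j\qquad(1\le j\le k).$$

This is a linear system for $\alpha$, and it tends to the system $\alpha=0$ as $\eta\to0$. For small $\eta$ it has a solution with every $\gamma_j$ close to $1$. Put $\beta_j=\gamma_jt_j$.

Polarizing the first expression in (7) gives, for every $\xi'\in W$,

$$[\xi,\xi']=\sum_j\Big(\langle\beta_j,\beta_j'\rangle-\tfrac12\alpha_j\gamma_j'-\tfrac12\alpha_j'\gamma_j\Big)=-\tfrac12\sum_j\gamma_j[a_{j,t_j},\xi'].$$

Thus $\xi=-\frac12\sum_j\gamma_ja_{j,t_j}$ is a nonzero vector in the span $V$ of the transversal. By (8),

$$[a_{j,t},\xi]=\gamma_j\|t-t_j\|^2,$$

so $\xi$ is orthogonal to $V$. Hence $\xi$ is null, and $V$ is semidefinite but not definite.

By Lemma 2.4, $P_Vb$ has norm $\rho$ and is a multiple of $\xi$. The line through $\xi$ determines each $t_j=\beta_j/\gamma_j$. Different transversals therefore give different projections.

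**All other supports are worse.** Take $k$ atoms that do not form a transversal, with $n_j$ of them in class $j$. Let

$$F=\{j:n_j=0\},\qquad T=\{j:n_j\ge3\},\qquad J=\{j:n_j\in\{1,2\}\}.$$

Since $\sum_j n_j=k$,

$$|F|=\sum_{j:\,n_j\ge1}(n_j-1)\ge\max(1,2|T|)\ge|T|+1.$$

Choose $F'\subseteq F$ with $|F'|=|T|+1$. For $j\in J$, let $t_j$ and $t_j'$ be the parameters of the chosen atoms, with $t_j'=t_j$ if $n_j=1$. Set $c=1$ and impose the following $k$ linear equations on $\alpha$:

$$\begin{aligned}
\alpha_j&=\langle t_j,t_j'\rangle\gamma_j&&(j\in J),\\
\alpha_j&=0&&(j\in T\cup(F\setminus F')),\\
\gamma_j&=0&&(j\in T),\\
\textstyle\sum_j\alpha_j&=1.
\end{aligned}$$

We check that this system is nonsingular in the limit $\eta\to0$. A solution of the limiting homogeneous system is supported on $F'$ and has sum zero. Moreover, the rational function

$$f(z)=\sum_{j\in F'}\frac{\alpha_j}{z-j}$$

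vanishes on $T$. Because the $\alpha_j$ sum to zero, the numerator of $f$ has degree at most $|F'|-2=|T|-1$. Hence $f=0$, and so $\alpha=0$.

There are finitely many choices of $(J,T,F')$. So, for all sufficiently small $\eta$, every such system has a solution, with $\alpha$ and $\gamma$ bounded in terms of $k$ alone.

Put $\beta_j=\gamma_j(t_j+t_j')/2$ for $j\in J$, and $\beta_j=0$ otherwise. Then (8) gives

$$[a_{j,t},\xi]=\gamma_j\langle t-t_j,\,t-t_j'\rangle\quad(j\in J),\qquad [a_{j,t},\xi]=0\quad(j\in T).$$

Thus $\xi$ is orthogonal to all $k$ chosen atoms. The second expression in (7) gives $[\xi,\xi]=-1+O(\eta)<0$. The chosen atoms therefore span a definite subspace $V$, and $\|P_Vb\|<\rho$ by Lemma 2.4.

The optimal squared error is thus $1-\rho^2=1/2$, and it is attained exactly on the transversals. ∎
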